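# Transformers as Consistent Estimators: Gaussian Mixtures with Fixed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained to fit Gaussian mixture models (GMMs) is often said to have learned an estimation algorithm. A basic requirement on such an algorithm is consistency: its error should vanish as the sample grows. Existing guarantees either enlarge the network with the sample size or leave an error floor. We ask whether one finite network with frozen weights can be consistent, for each of the three transformer architectures in the work of Chen, Wu and Fang.

For the GPT-2 type backbone used in their experiments, it cannot. Whatever its size and weights, it is inconsistent at almost every mixture with two or more components. For the softmax–ReLU model used in their theory, it can. Given a four-dimensional positional code, a single network attains the rate $N^{-1/2}$ on any compact set of generic mixtures, and its covariance can be brought arbitrarily close to the Cramér–Rao bound. For their ReLU-attention model, no positional code is needed when the number of components is at most the dimension, because the network can build one from the Gaussian noise in its input.

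## 1 Introduction

Chen, Wu and Fang (2025) introduced TGMM, a transformer that maps $N$ unlabeled samples to the weights and means of a $K$-component Gaussian mixture. They found that a trained model degrades gracefully on samples longer than those seen in training, and took this as evidence that it has learned an algorithm. They also proved that transformers can approximate the EM algorithm.

The experiment and the theorem concern different objects. The experiment freezes a network and increases $N$. The theorem reaches the parametric rate by taking depth of order $\log N$ and MLP width of order $N^{3/2}$, and for a frozen network its bound becomes vacuous as $N\to\infty$.

This raises two questions. (i) Can a frozen TGMM converge to the true parameters? (ii) If so, can it use the data almost as efficiently as maximum likelihood? The answers depend on architectural details that approximation theory usually treats as interchangeable.

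**Main Contributions.**

- Every GPT-2 type network is inconsistent at almost every mixture with $K\ge2$. This holds with or without a causal mask, with any number of readout queries, and with a random warm start.
- One softmax–ReLU network of size $\mathrm{poly}(K,d)$ is $\sqrt N$-consistent on any given compact set of generic mixtures, without initialization. A larger fixed network comes within a factor $1+\varepsilon$ of the Cramér–Rao bound.
- For $K\le d$, one ReLU-attention network is $\sqrt N$-consistent with no positional information at all.

**Related works.** Bai et al. (2023), He et al. (2025) and Chen et al. (2025) construct transformers that approximate statistical algorithms to a prescribed accuracy. Furuya et al. (2025, 2026) prove universality across context lengths, again to a prescribed positive accuracy.

Some exact identities are known for infinite contexts. Softmax attention acts linearly on Gaussian inputs (Boursier and Boyer, 2025). Two heads, with weights built from the means, realize the Bayes denoiser of a given two-component mixture (Gabet et al., 2026). In our setting the means are unknown and must be recovered in context.

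**Comparison with prior theoretical works.** Zhang et al. (2020) and Dym et al. (2024) show that unordered points in dimension $d\ge2$ cannot be ordered continuously. That obstruction can be confined to an arbitrarily small set of mixtures. Ours affects almost every mixture, holds for $d=1$, and also applies to label-free targets such as the separation. Nikolaou et al. (2025) used the analyticity of GPT-2 in its weights to prove injectivity. We use the analyticity of its infinite-context limit in the parameters of the data.

The constructions borrow several ideas:

- Tokens can serve as quadrature nodes, as in Petrov et al. (2024) and Hu et al. (2025).
- Log-partition functions are integrals of tilted means (Kirkwood, 1935).
- Mixtures can be fitted by Prony's method (Lindsay, 1989) and through generating functions (Quandt and Ramsey, 1978).
- Many transform values give nearly efficient estimators (Feuerverger and McDunnough, 1981). We combine them by Le Cam's one-step correction.
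- Polynomials can be factored by integrating for power sums of their roots (Delves and Lyness, 1967).

What is new is that finitely many fixed layers carry out all these steps with no limiting error.

**Sharpness of our results.** To our knowledge, these are the first consistency results, positive or negative, for a fixed transformer estimating GMM parameters. The rate $N^{-1/2}$ is optimal, and the Cramér–Rao covariance is the smallest possible for regular estimators. Our constants depend on the parameter set and are not optimized.

**Organization.** Section 2 defines the models, Section 3 presents the results and proof ideas, and Section 4 concludes. Limitations, formal statements and full proofs are in the appendix.

**Notations.** We write $x_+=\max(x,0)$, $\operatorname{clip}(x)=x_+-(x-1)_+$ and $\sigma(x)=1/(1+e^{-x})$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $W_1$ is the Wasserstein distance. Constants never depend on $N$.

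## 2 Methodology

### 2.1 Preliminaries

The samples $X_1,X_2,\dots\in\mathbb R^d$ are i.i.d. with density
$$p_\theta(x)=\sum_{k=1}^K\pi_k\,\phi(x-\mu_k).$$
The parameter $\theta=(\pi_1,\dots,\pi_{K-1},\mu_1,\dots,\mu_K)$ ranges over the connected open set $\mathcal P$ on which all $K$ weights are positive. We write $\mu_{k,r}$ for coordinate $r$ of $\mu_k$ and $I(\theta)$ for the Fisher information. After relabeling, almost every mixture lies in
$$\Omega=\{\theta\in\mathcal P:\ \mu_{1,1}<\dots<\mu_{K,1}\}.$$

### 2.2 The three architectures

Token $i$ starts as an affine function $h_i\in\mathbb R^D$ of $X_i$ and a positional code $p_i$. It then passes through finitely many residual sublayers.

The readout is the attentive pooling of TGMM. Query $k$ returns $\sum_i\operatorname{softmax}_i(\beta_{k,i})\,v_i$, where the logits $\beta_{k,i}$ and values $v_i$ are linear in the final tokens. The estimate $\hat\mu_k$ is read from output $k$, and $\hat\pi$ from the average of the outputs.

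**Definition 1 (Softmax–ReLU transformer).** An MLP sublayer adds $W'(Wh_i)_+$ to $h_i$. In an attention sublayer, each head adds
$$\sum_j\operatorname{softmax}_j\big(\langle W_Qh_i,W_Kh_j\rangle\big)\,W_Vh_j .$$

**Definition 2 (ReLU-attention transformer).** This is Definition 1 with each head replaced by $\frac1N\sum_j\langle W_Qh_i,W_Kh_j\rangle_+\,W_Vh_j$.

**Definition 3 (GPT-2 type transformer).** Attention is softmax attention, either full or causal. Each MLP is a real-analytic map, which covers GELU, SiLU and their gated forms. Every sublayer reads the normalized tokens
$$\operatorname{LN}(h)=\Gamma\,\frac{Ph}{\sqrt{\varepsilon_0+\|Ph\|^2/D}}+\gamma ,$$
where $\varepsilon_0>0$, $\Gamma$ and $\gamma$ are learned, and $P$ is the centering projection or the identity. Readout logits are linear in $\operatorname{LN}(h_i)$. Readout values may depend linearly on both $\operatorname{LN}(h_i)$ and $h_i$. We allow any number of queries, followed by any real-analytic map.

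Chen et al. use Definition 1 for their EM theorem, Definition 2 for their tensor theorem, and a GPT-2 type backbone for their experiments.

## 3 Theoretical understandings

### 3.1 Consistency of TGMM

**Theorem 1 (Informal).** *Let $K\ge2$. For every GPT-2 type transformer and almost every mixture, the output converges as $N\to\infty$, and no limiting estimate equals a true mean or a true weight.*

**Theorem 2 (Informal).** *Give token $i$ the code $(e_{i\bmod3},\ i\alpha\bmod1)$, where $\alpha$ is the golden ratio. For every compact $\Theta\subset\Omega$ and $\varepsilon>0$, one softmax–ReLU transformer satisfies*
$$\sqrt N(\hat\theta-\theta)\Rightarrow\mathcal N(0,V_\theta),\qquad V_\theta\preceq(1+\varepsilon)I(\theta)^{-1},\qquad\text{for all }\theta\in\Theta .$$

**Theorem 3 (Informal).** *Let $K\le d$. On every compact set of generic mixtures, one ReLU-attention transformer without positional codes has error $O_P(N^{-1/2})$.*

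The formal statements are in Appendices B, C and D.

**Remark 1.** Theorem 1 holds for all weights, so no training procedure avoids it. It covers the positional code of Theorem 2. It is specific to mixtures, since for $K=1$ the model of Definition 3 can output the sample mean.

**Remark 2.** For any task distribution with a density, the compact sets in Theorems 2 and 3 can have probability arbitrarily close to one. A GPT-2 type network is consistent with probability zero under the same distribution.

### 3.2 Proof Ideas

**Proof Idea of Theorem 1.** The infinite-context output is real-analytic on all of $\mathcal P$. If it equaled $\mu_1$ on a set of positive measure, it would equal $\mu_1$ everywhere. Swapping two labels does not change the law of the data, so it would also equal $\mu_2$ everywhere.

**Proof Idea of Theorem 2.** Equidistributed positions let attention integrate over $[0,1]$. The identity $a^2=2\int_0^1(a-u)_+\,du$ gives exact multiplication, and the softmax denominator gives exact division. To find the roots of a polynomial, we integrate a derivative over the set where the polynomial is positive, so that the roots appear as boundary terms. The derivative is chosen to vanish at the roots, which lets two ReLUs replace the indicator of that set. These operations suffice for Prony's method and a one-step correction.

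**Proof Idea of Theorem 3.** When $K\le d$, all the means have the same projection on some direction. Along it the data are exactly Gaussian. By Stein's identity, one ReLU head evaluates the Gaussian distribution function, which turns this noise into uniform positions.

## 4 Conclusion and discussions

A finite transformer can be a consistent and nearly efficient estimator of a Gaussian mixture, because a longer context improves its arithmetic as well as its data. The analytic backbone used in practice cannot remove its bias on any set of tasks of positive measure. Results on length generalization proved for ReLU models therefore need not transfer to GPT-2. Appendix A lists what remains open.

# Appendix

## A Limitations and future work directions

Theorem 1 shows that the bias is nonzero but does not bound its size, which may be small for large networks. Definitions 1 and 3 differ in both activation and normalization, and we do not settle the intermediate cases. Theorem 2 adds an equidistributed scalar to a periodic code of the kind used by Chen et al., and we do not know whether softmax attention can do without it. Theorems 2 and 3 concern the existence of weights, not whether training finds them.

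## B Formal statement of Theorem 1 and proofs

### B.1 Formal statement

**Theorem B.1.** *Let $K\ge2$ and $d\ge1$. Fix a GPT-2 type transformer and a bounded sequence of positional codes whose empirical laws converge weakly to some $\nu$. There is a real-analytic map $F$ on $\mathcal P$ such that, for each $\theta$, the output converges almost surely to $F(\theta)$. For Lebesgue-almost every $\theta$, no coordinate of $F(\theta)$ equals any of the numbers $\pi_k$, $\mu_{k,r}$, or $\|\mu_k-\mu_l\|$ with $k\ne l$.*

The hypothesis covers absent, periodic and sinusoidal codes. A fixed warm start $\theta^{(0)}$ can be treated as part of the code. By Fubini's theorem, the conclusion persists when $(\theta,\theta^{(0)})$ has a joint density and $\theta^{(0)}$ is independent of the sample given $\theta$.

### B.2 The infinite-context limit

Let $h^0(x,p)$ be the read-in map. Define $h^\ell(x,p;\theta)$ by running the network with each head replaced by
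$$\frac{\int e^{\langle W_Qn,W_Kn'\rangle}\,W_Vn'\;p_\theta(x')\,dx'\,\nu(dp')}{\int e^{\langle W_Qn,W_Kn'\rangle}\;p_\theta(x')\,dx'\,\nu(dp')},\tag{1}$$
where $n=\operatorname{LN}(h^\ell(x,p;\theta))$ and $n'=\operatorname{LN}(h^\ell(x',p';\theta))$. Replace the readout sums by integrals in the same way, and call the output $F(\theta)$.

**Lemma B.1.** *Each $h^\ell$ is continuous in $(x,p)$, and $F$ is real-analytic on $\mathcal P$.*

*Proof.* Fix $\theta_0\in\mathcal P$. Call $b(x,p;\theta)$ *regular* if it extends to a complex neighborhood of $\theta_0$ on which it is holomorphic in $\theta$, continuous in $(x,p)$, and bounded uniformly in all its arguments. Cauchy's estimates give the following property:

$(\ast)$ For regular $b$ and any $\eta>0$, we have $\sup_{x,p}\|b(x,p;\theta)-b(x,p;\theta_0)\|\le\eta$ on a smaller neighborhood.

We show by induction that $h^\ell-h^0$ is regular. This is trivial for $\ell=0$.

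*Normalization.* Let $h$ be complex with $\|\operatorname{Im}h\|^2\le D\varepsilon_0/2$. Then
$$\operatorname{Re}\big(\varepsilon_0+(Ph)^\top Ph/D\big)\ge\varepsilon_0/2+\|P\operatorname{Re}h\|^2/D .$$
So $\operatorname{LN}$ is holomorphic and bounded on this tube. By $(\ast)$, $h^\ell$ stays in the tube for $\theta$ near $\theta_0$. Hence $n=\operatorname{LN}(h^\ell)$ is regular.

*MLP.* A real-analytic map has a bounded holomorphic extension to a complex neighborhood of any compact real ball. By $(\ast)$, $n$ stays in such a neighborhood. Hence $\operatorname{MLP}(n)$ is regular.

*Attention.* The density $p_\theta(x)$ is entire in $\theta$, and $|p_\theta(x)|\le Ce^{-\|x\|^2/4}$ near $\theta_0$. So the numerator and denominator of (1) are regular. At $\theta_0$ the logits are real and bounded, so the denominator is at least some $c>0$ for all $(x,p)$. By $(\ast)$ its modulus is at least $c/2$ nearby, and the quotient is regular. This completes the induction.

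The attention argument also applies to the readout. Its values grow at most linearly in $x$, which the Gaussian bound absorbs. ∎

**Lemma B.2.** *For each $\theta$, the output converges almost surely to $F(\theta)$.*

*Proof.* Apply the strong law for bounded independent variables to a countable convergence-determining family of bounded Lipschitz functions. It shows that the empirical law of $(X_i,p_i)$ converges weakly to $p_\theta\otimes\nu$ almost surely. Also, $\frac1N\sum_i\|X_i\|^2$ is almost surely bounded. We work on this event.

Let $\Delta_i^\ell=\|h_i^\ell-h^\ell(X_i,p_i;\theta)\|$, where $h_i^\ell$ is the actual token. These errors are bounded, because each sublayer adds a bounded vector. We show by induction that their average over $i\le N$ tends to zero.

MLP sublayers preserve this property because $\operatorname{MLP}\circ\operatorname{LN}$ is Lipschitz. In an attention sublayer all queries, keys and values are bounded. If token $i$ attends to the first $m$ tokens, then
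$$\Delta_i^{\ell+1}\le C\Big(\Delta_i^\ell+\frac1m\sum_{j\le m}\Delta_j^\ell+\delta_m\Big).$$
Here $\delta_m$ is the error made by replacing the two integrals in (1) by empirical averages over $j\le m$, maximized over queries in a fixed ball. Weak convergence and equicontinuity in the query give $\delta_m\to0$.

For full attention, take $m=N$ and average over $i$. For causal attention, the tokens do not depend on $N$, so take $m=i$ and use Cesàro's lemma. This completes the induction.

For the readout, Cauchy–Schwarz gives $\frac1N\sum_i(1+\|X_i\|)\Delta_i^\ell\to0$. The remaining averages converge by weak convergence and uniform integrability. ∎

### B.3 Proof of Theorem B.1

Convergence and analyticity are Lemmas B.2 and B.1. The map $F$ depends on $\theta$ only through $p_\theta$, so it is invariant under relabeling. We use the standard fact that a real-analytic function on a connected open set is either identically zero or nonzero almost everywhere.

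Suppose a coordinate $F_j$ equals $\mu_{k,r}$ on a set of positive measure. Then it does so on all of $\mathcal P$. Swapping $k$ with some $l\ne k$ gives $\mu_{k,r}\equiv\mu_{l,r}$, which is false. The same argument excludes $\pi_k$.

Suppose $F_j=\|\mu_k-\mu_l\|$ on a set of positive measure. Then $F_j^2\equiv\|\mu_k-\mu_l\|^2$. Restrict to the line $\mu_k=-\mu_l=se_1$, with $\pi_k=\pi_l$ and the other parameters fixed. There $F_j$ is an even analytic function of $s$ with square $4s^2$, which is impossible.

The union of the finitely many exceptional null sets is null. ∎

## C Formal statement of Theorem 2 and proofs

### C.1 Formal statement

A *ruler* is a list $u_1,\dots,u_N\in[0,1]$. Its error is
$$\omega_N=W_1\Big(\tfrac1N\textstyle\sum_i\delta_{u_i},\ \mathrm{Unif}[0,1]\Big),$$
which is always at least $1/(4N)$. The ruler $u_i=i/N$ has $\omega_N=O(1/N)$. The golden-ratio ruler does not depend on $N$ and has $\omega_N=O(\log N/N)$, by the discrepancy bound in Kuipers and Niederreiter (1974, Chapter 2).

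**Theorem C.1.** *Let $\Theta\subset\Omega$ be compact, and use the codes $p_i=(e_{i\bmod3},u_i)$ with $\omega_N\to0$. There are softmax–ReLU transformers, depending on neither $N$ nor the ruler, with the following properties.*

*(a) One network, with depth, widths and number of heads bounded by $\mathrm{poly}(K,d)$, satisfies $\hat\theta-\theta=O_P(N^{-1/2}+\omega_N)$ uniformly over $\theta\in\Theta$.*

*(b) For each $\varepsilon>0$, one network satisfies $\sqrt N(\hat\theta-\theta)\Rightarrow\mathcal N(0,V_\theta)$ with $V_\theta\preceq(1+\varepsilon)I(\theta)^{-1}$ for all $\theta\in\Theta$, provided that $\omega_N=o(N^{-1/2})$.*

### C.2 Construction of exact arithmetic

Every operation writes into fresh coordinates, and a constant coordinate supplies biases. A *register* is a block of coordinates that has the same value in every token.

Call a continuous map $F$ on a compact set $\mathcal K$ *computable* if there are a fixed stack of layers and a constant $C$ with the following property. Suppose $a\in\mathcal K$, a register holds $a'$, and $\delta:=\|a'-a\|+\omega_N\le1/C$. Then the stack writes a register within $C\delta$ of $F(a)$. Compositions of computable maps are computable.

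**Lemma C.1.** *Each of the following takes $O(1)$ layers, heads and coordinates.*

- *(P1) Apply an affine map or a ReLU to coordinates of a token.*
- *(P2) If token $i$ holds $f(u_i)+O(\delta)$ with $f$ Lipschitz, write the register $\int_0^1f+O(\delta+\omega_N)$.*
- *(P3) Given a bounded register $g$ and bounded coordinates $q_i$, write $g\sigma(q_i)$ and $g\sigma'(q_i)$ into token $i$, with error $O(\omega_N)$.*
- *(P4) Compute $b\mapsto1/b$ on any interval $[b_-,b_+]\subset(0,\infty)$.*

*Proof.* (P1) is an MLP. (P2) is a head with zero logits.

(P3) For $\chi\in\{0,1\}$ and $|g|\le B$,
$$g\chi=(g-B(1-\chi))_+-(-g-B(1-\chi))_+ .$$
So token $j$ can form the value $g\,e_{j\bmod3}$. Use the key $e_{j\bmod3}$ and the query $(0,\ q_i+\log2,\ 2q_i)$. Each residue class has $N/3+O(1)$ tokens. With $s=\sigma(q_i)$, the head therefore returns
$$g\cdot\big((1-s)^2,\ 2s(1-s),\ s^2\big)+O(1/N).$$
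Both $gs$ and $g\sigma'(q_i)=gs(1-s)$ are linear in this vector.

(P4) Let $c\ge1$ and $\eta=e^{-c}$. For a register $a\in[\eta,1/2]$, use the logit $c\cdot\operatorname{clip}((a-u_j)/\eta)$ and the value $8(u_j-1/2)_+$. The value has integral $1$ and is supported where the logit vanishes. So the head returns $1/Z(a)+O(\omega_N)$, where
$$Z(a)=e^c(a-\eta)+\eta\,\frac{e^c-1}{c}+1-a .$$
This function is affine, with $Z(\eta)\le2$ and $Z(1/2)\ge e^c/2-1$. Choose $c$ with $e^c/2-1\ge2b_+/b_-$. Set $a=Z^{-1}(2b/b_-)$ and multiply the output by $2/b_-$.

All these maps are Lipschitz on bounded sets, uniformly in $N$, so errors in the inputs propagate linearly. ∎

The next four lemmas use only (P1)–(P4).

**Lemma C.2.** *Products and exponentials are computable on compact sets. So is the solution of a consistent linear system with injective matrix, using polynomially many operations.*

*Proof.* For $|a|\le B$ we have $a^2=2B^2\int_0^1(|a|/B-u)_+\,du$, which (P2) computes. Polarization gives products. The identity $e^a=1/\sigma(-a)-1$ gives exponentials.

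For a linear system, apply Gaussian elimination without pivoting to the normal equations. Their matrix is positive definite, so the pivots are positive. By compactness they are bounded away from zero, and (P4) applies. ∎

**Lemma C.3 (Roots).** *Consider a compact set of monic polynomials of degree $n$ with simple roots $0<z_1<\dots<z_n$. The map from the coefficients to $(z_1,\dots,z_n)$ is computable with $\mathrm{poly}(n)$ operations.*

*Proof.* Let $Q$ be such a polynomial, and fix $0<z_-<z_+$ so that all roots of all polynomials in the set lie in $(z_-,z_+)$. The case $n=1$ is trivial. For $n\ge2$, we split $Q$ into the factors with even-indexed and odd-indexed roots. Fix $m\in\{1,\dots,n\}$.

*Step 1: interpolation.* There is a unique function $H(z)=\sum_{j=1}^{2n}h_j/(z+j)$ with
$$H(z_k)=z_k^m,\qquad H'(z_k)=0\qquad(1\le k\le n).\tag{2}$$
Indeed, a solution of the homogeneous system has a numerator of degree at most $2n-1$ with $n$ double zeros, so it vanishes.

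Let $C_Q$ be the companion matrix of $Q$. It is diagonalizable with eigenvalues $z_k$, so (2) is equivalent to
$$\sum_jh_j(C_Q+jI)^{-1}=C_Q^m,\qquad\sum_jh_j(C_Q+jI)^{-2}=0 .$$
By Lemma C.2, the $h_j$ are computable from the coefficients of $Q$.

*Step 2: removing the indicator.* Put $z=e^w$ with $w\in[\log z_-,\log z_+]$, and define
$$f(w)=\frac{d}{dw}H(e^w),\qquad g(w)=\frac{Q(z)}{\prod_{j=1}^n(z+j)}=1+\sum_{j=1}^n\frac{g_j}{z+j}.$$
The $g_j$ are affine in the coefficients of $Q$. In terms of $\sigma$,
$$f(w)=-\sum_{j=1}^{2n}\frac{h_j}{j}\,\sigma'(w-\log j),\qquad g(w)=1+\sum_{j=1}^n\frac{g_j}{j}\,\sigma(\log j-w).$$
By (P3), token $i$ can evaluate both functions at $w_i=\log z_-+u_i\log(z_+/z_-)$.

By (2), $Q$ divides the numerator of $H'$, and the quotient depends continuously on $Q$. Compactness gives a constant $B$ with $|f|\le B|g|$ throughout. Consequently
$$f\cdot\mathbf 1\{g>0\}=(f+Bg)_+-(Bg)_+ .$$
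The right side is Lipschitz in $(f,g)$ and hence in $w$, so (P1) and (P2) compute its integral.

*Step 3: boundary terms.* The polynomial $Q$ is positive on $(z_n,z_+)$, on $(z_{n-2},z_{n-1})$, and so on. By (2),
$$\int_{\log z_-}^{\log z_+} f\,\mathbf 1\{g>0\}\,dw=H(z_+)-\mathbf 1\{n\text{ even}\}\,H(z_-)-\sum_{k=1}^n(-1)^{n-k}z_k^m .$$
The numbers $H(z_\pm)$ are linear in the $h_j$, so the alternating power sum is computable. So is $\sum_kz_k^m=\operatorname{tr}C_Q^m$.

Adding and subtracting gives the power sums of the even-indexed and odd-indexed roots separately, for every $m\le n$. Newton's identities then give the two factors. After $n-1$ such splittings all factors are linear, and the index of each root is known. ∎

**Lemma C.4 (Prony's method).** *Let $w_k>0$, $0<z_1<\dots<z_K$ and vectors $\xi_k$ range over a compact set. They are computable, with a number of operations polynomial in $K$ and $\dim\xi_k$, from*
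$$c_j=\sum_kw_kz_k^j\quad(0\le j<2K),\qquad c_j'=\sum_kw_kz_k^j\,\xi_k\quad(0\le j<K).$$

*Proof.* Write $\prod_k(z-z_k)=z^K+\sum_{l<K}q_lz^l$. Then $\sum_lq_lc_{j+l}=-c_{j+K}$ for $0\le j<K$, and the matrix $(c_{j+l})$ is positive definite. Lemma C.2 gives the $q_l$, and Lemma C.3 gives the $z_k$. Vandermonde systems then give $w_k$ and $w_k\xi_k$, and division gives $\xi_k$. ∎

**Lemma C.5 (Readout).** *Attentive pooling can output bounded registers $\hat\pi,\hat\mu_1,\dots,\hat\mu_K$ with error $O(\omega_N)$.*

*Proof.* Pooling leaves a register unchanged, which handles $\hat\pi$. For the means, define
$$\beta_k(u)=B\Big(1-2K\Big|u-\frac{k-1/2}{K}\Big|\Big),\qquad A_{kl}=\frac{\int_0^1\sigma(\beta_l)\,e^{\beta_k}}{\int_0^1e^{\beta_k}} .$$
As $B\to\infty$ we have $A\to I$. Fix $B$ so that $A$ is invertible, and put $g_l=\sum_k(A^{-1})_{lk}\hat\mu_k$. Using (P3), form the values $v_i=\sum_lg_l\,\sigma(\beta_l(u_i))$. Give query $k$ the logits $\beta_k(u_i)$. Its output is $\sum_lA_{kl}g_l+O(\omega_N)=\hat\mu_k+O(\omega_N)$. ∎

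### C.3 Proof of Theorem C.1

**The statistics.** Let
$$M_N(t)=\frac1N\sum_je^{\langle t,X_j\rangle},\qquad M_\theta(t)=e^{\|t\|^2/2}\sum_k\pi_ke^{\langle t,\mu_k\rangle}.$$
Fix $t\in\mathbb R^d$. A head with query $t$, keys $X_j$ and values $X_j$ returns $\nabla\log M_N(t)$ exactly.

Next put $Y_j=\langle t,X_j\rangle$ and $\Lambda(u)=\log M_N(ut)$. A head with query $u_i$, keys $Y_j$ and values $Y_j$ gives token $i$ the number $\Lambda'(u_i)$. For $u\in[0,1]$, Jensen's inequality gives
$$0\le\Lambda''(u)\le\exp\Big(\frac1N\sum_j|Y_j|\Big)\cdot\frac1N\sum_jY_j^2e^{|Y_j|}=O_P(1).$$
Averaging over $i$ therefore yields $\Lambda(1)-\Lambda(0)=\log M_N(t)$, with error $O_P(\omega_N)$.

Both $\log M_N(t)$ and its gradient are within $O_P(N^{-1/2})$ of their population values. These bounds are uniform on $\Theta$, because all the moments involved are bounded there.

**Part (a).** Put $z_k=e^{\mu_{k,1}}$. These numbers are positive and increasing, and
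$$c_j:=\exp\big(\log M_\theta(je_1)-j^2/2\big)=\sum_k\pi_kz_k^j,$$
$$c_j\big(\nabla\log M_\theta(je_1)-je_1\big)=\sum_k\pi_kz_k^j\,\mu_k .$$
By Lemmas C.2 and C.4, $\theta$ is a computable function of these population statistics. Feeding in the empirical statistics gives a register
$$\tilde\theta=\theta+O_P(N^{-1/2}+\omega_N),$$
and Lemma C.5 outputs it. The number of operations is $\mathrm{poly}(K,d)$.

**Part (b).** Let $\Theta'\subset\Omega$ be a compact neighborhood of $\Theta$. Let $t_1,t_2,\dots$ be distinct, nonzero and dense in $\mathbb R^d$. For $f(x)=(e^{\langle t_j,x\rangle})_{j\le J}$, define
$$a(\theta)=\mathbb E_\theta f,\qquad G=\partial_\theta a,\qquad\Sigma=\operatorname{Cov}_\theta f,\qquad I_J=G^\top\Sigma^{-1}G .$$
Distinct exponentials are linearly independent, so $\Sigma\succ0$. Similarly, the functions $e^{\langle\mu_k,x\rangle}$ and $x_re^{\langle\mu_k,x\rangle}$ are linearly independent, so $I(\theta)\succ0$ on $\Omega$.

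Since $G=\mathbb E_\theta[f\,(\nabla_\theta\log p_\theta)^\top]$, the matrix $I_J$ is the covariance of the $L^2(p_\theta)$ projection of the score on the span of $1,f_1,\dots,f_J$. The union of these spans is dense. Indeed, if $h$ is orthogonal to all of them, the Laplace transform of $hp_\theta$ is continuous and vanishes on a dense set, so $h=0$.

Thus $I_J(\theta)$ increases to $I(\theta)$, and both are continuous in $\theta$. Apply Dini's theorem to $v^\top I_J(\theta)v$, with $\theta\in\Theta'$ and $\|v\|=1$. It gives a $J$ such that $I_J\succeq I/(1+\varepsilon)$ on $\Theta'$.

Fix this $J$ and put $L=I_J^{-1}G^\top\Sigma^{-1}$, so that $LG$ is the identity. The entries of $a$, $G$ and $\Sigma$ are polynomials in $\theta$ and in exponentials of linear forms. By Lemma C.2, the map
$$(\vartheta,y)\mapsto\vartheta+L(\vartheta)\big(y-a(\vartheta)\big)$$
is computable on the product of $\Theta'$ with a large closed ball. With probability tending to one, this set contains $(\tilde\theta,\bar f)$, where $\bar f=(M_N(t_j))_{j\le J}$. The network obtains $\bar f$ with error $O_P(\omega_N)$ by exponentiating the statistics above. It can therefore output
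$$\hat\theta=\tilde\theta+L(\tilde\theta)\big(\bar f-a(\tilde\theta)\big)+O_P(\omega_N).$$
Both $\tilde\theta-\theta$ and $\bar f-a(\theta)$ are $O_P(N^{-1/2})$. Expanding around $\theta$, the terms linear in $\tilde\theta-\theta$ cancel, and
$$\hat\theta-\theta=L(\theta)\big(\bar f-a(\theta)\big)+O_P(N^{-1}+\omega_N).$$
The central limit theorem gives the claim, with $V_\theta=L\Sigma L^\top=I_J^{-1}$. ∎

## D Formal statement of Theorem 3 and proofs

### D.1 Formal statement

Let $2\le K\le d$. Let $\Omega'$ be the set of $\theta\in\Omega$ for which the projections of the $K$ means on coordinates $2,\dots,K$ are affinely independent. It is open and has full measure in $\Omega$.

**Theorem D.1.** *For every compact $\Theta\subset\Omega'$, there is a ReLU-attention transformer of size $\mathrm{poly}(K,d)$, independent of $N$ and without positional codes, such that $\hat\theta-\theta=O_P(N^{-1/2})$ uniformly over $\theta\in\Theta$.*

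### D.2 Proof of Theorem D.1

Since $x=x_+-(-x)_+$, two heads implement linear attention. The network can therefore multiply a coordinate by a register, and average a product of two coordinates, without error.

**Step 1: a ruler made of noise.** In this step, use only the first $K$ coordinates of the data. Let $m=\mathbb EX$ and
$$S=\operatorname{Cov}X-I=\sum_k\pi_k(\mu_k-m)(\mu_k-m)^\top .$$
Let $n$ be the first column of the adjugate of $S$. Since $\operatorname{rank}S<K$, we have $Sn=0$, and hence $\langle n,\mu_k-m\rangle=0$ for every $k$. The first entry of $n$ is a principal minor of $S$ that is positive on $\Omega'$. So $s=\|n\|$ is bounded below on $\Theta$, and the variables $Z_i^*=\langle n,X_i-m\rangle$ are i.i.d. $\mathcal N(0,s^2)$.

The network computes the sample versions $\hat m$ and $\hat n$ exactly, using the Faddeev–LeVerrier recursion for the adjugate. It then forms $Z_i=\langle\hat n,X_i-\hat m\rangle$, which satisfies $\frac1N\sum_i(Z_i-Z_i^*)^2=O_P(1/N)$. One more head gives
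$$V_i=-\frac1N\sum_j(Z_i-Z_j)_+\,Z_j .$$
By Cauchy–Schwarz, replacing each $Z_j$ by $Z_j^*$ changes the $V_i$ by $O_P(N^{-1/2})$ in mean absolute value.

Stein's identity gives $-\mathbb E[(z-Z^*)_+Z^*]=s^2\Phi(z/s)$. Let $U_i=\Phi(Z_i^*/s)$, which are i.i.d. uniform. Conditioning on $Z_i^*$ and bounding the variance of the sum over $j\ne i$, we obtain
$$\frac1N\sum_i|V_i-s^2U_i|=O_P(N^{-1/2}).$$

Fix $0<b\le\min_\Theta s^2$. Since $\mathbb E(b-s^2U_i)_+=b^2/(2s^2)$, the register
$$\rho=\frac2{b^2N}\sum_j(b-V_j)_+$$
equals $s^{-2}+O_P(N^{-1/2})$. Put $u_i=\operatorname{clip}(\rho V_i)$. Then $\frac1N\sum_i|u_i-U_i|=O_P(N^{-1/2})$, so the $u_i$ form a ruler with $\omega_N=O_P(N^{-1/2})$.

**Step 2: arithmetic.** The bounds in this step are deterministic and hold for every ruler, so the dependence of the $u_i$ on the data is harmless. Consider the identities
$$\int_0^1(a-u)_+\,du=\frac{a^2}2\quad(0\le a\le1),\qquad\int_0^1(1-au)_+\,du=\frac1{2a}\quad(a\ge1),$$
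$$\int_1^B\frac{(a-w)_+}{w^2}\,dw=a-1-\log a\quad(1\le a\le B),$$
$$\int_1^B(a-\log w)_+\,dw=e^a-a-1\quad(0\le a\le\log B).$$
With $w_j=1+(B-1)u_j$, each integral is one ReLU head with $a$ in the query, up to error $O(\omega_N)$. The keys and values of each head are supplied by the earlier identities.

After rescaling, every token can therefore compute products, exponentials and positive reciprocals of its own coordinates on compact ranges, with error $O(\omega_N)$. This gives (P3) and (P4), while (P1) and (P2) are immediate. Hence Lemmas C.2–C.5 apply.

**Step 3: the statistics.** Fix $R$ so that $z_k=\mu_{k,1}+R>0$ on $\Theta$. Define
$$\psi(y)=(1-y^2)_+^{2K},\qquad(Tg)(y)=(y+R)g(y)-g'(y),\qquad\kappa(a)=\int\psi(y)\,\phi(y-a)\,dy>0 .$$
For $Y\sim\mathcal N(a,1)$ and compactly supported $g\in C^1$, Stein's identity gives $\mathbb E\,Tg(Y)=(a+R)\,\mathbb E\,g(Y)$. Write $X^{(r)}$ for coordinate $r$ of a sample. Coordinates are independent within each component, so for $j<2K$ and $r\ge2$,
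$$\mathbb E\,T^j\psi(X^{(1)})=\sum_k\pi_k\kappa(\mu_{k,1})\,z_k^j,\qquad\mathbb E\big[X^{(r)}\,T^j\psi(X^{(1)})\big]=\sum_k\pi_k\kappa(\mu_{k,1})\,z_k^j\,\mu_{k,r}.$$

Each $T^j\psi$ is a polynomial on $[-1,1]$ that vanishes at the endpoints, and it is zero outside. It is therefore a polynomial in $\max(-1,\min(1,y))$, and each token can evaluate it by Step 2. Averaging gives all the expectations above with error $O_P(N^{-1/2})$.

Lemma C.4 now recovers $\mu_{k,1}=z_k-R$, the remaining coordinates of $\mu_k$, and the products $\pi_k\kappa(\mu_{k,1})$. Finally,
$$\kappa(a)=2\int_0^1\psi(2u-1)\,\phi(2u-1-a)\,du$$
is computable by Step 2 and (P2), so division gives $\pi_k$. Lemma C.5 outputs the estimate. The construction uses $\mathrm{poly}(K,d)$ operations, and every error is $O_P(N^{-1/2})$ uniformly on $\Theta$. ∎
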